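\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage, parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\scrit}{s_{\mathrm{crit}}}

\title{Without an eigenvalue floor, the multivariate spike-and-slab LASSO posterior can mistake covariate effects for residual dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Deshpande (2022) established a posterior contraction rate $\epsilon_n$ for the multivariate spike-and-slab LASSO, which regresses $q$ correlated outcomes on $p$ covariates using $n$ observations.
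They imposed a floor on the eigenvalues of the residual precision matrix in the prior, and they assumed $\epsilon_n\to0$, which limits the total number of effects to $o(n/\log(pq))$.
We study the posterior with both restrictions removed, keeping their tuning and boundedness assumptions and taking $q$ polynomial in $n$.
The posterior can then inflate the coefficients of a few outcomes and use their residuals as proxies for the covariates.
In an example with an orthogonal design, $n/4$ independent outcomes, and a large fixed number of unit effects per outcome, it discards most true effects and contains coefficients of size at least $\sqrt n/\log^2n$, although least squares is uniformly consistent.
For every normalized design, the squared prediction error is at most $C\epsilon_n^2e^{C\epsilon_n^2}$, and exponential growth does occur when $1\ll\epsilon_n^2\le\log n$.
Finally, for well-conditioned designs, effects bounded away from zero, and $O(n/\log n)$ outcomes and residual edges, we find the critical number of effects, including its leading constant.
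Below this number, which is proportional to $n$, the rate $\epsilon_n$ holds.
Above it, the posterior discards all but a vanishing fraction of the effects in any rank-one coefficient matrix with $o(n)$ non-zero rows.
\end{abstract}

\section{Introduction\label{sec:introduction}}

Consider an $n\times q$ matrix of outcomes $Y$ and a fixed $n\times p$ design matrix $X$ related by
\begin{equation}
\label{eq:model}
Y=XB+E,\qquad\text{the rows of $E$ independent }\N(0,\Omega^{-1}).
\end{equation}
The entry $\beta_{j,k}$ of $B$ is the effect of covariate $j$ on outcome $k$.
The non-zero off-diagonal entries $\omega_{k,k'}$ of $\Omega$ are the edges of a graph describing the dependence that the covariates leave unexplained.
The multivariate spike-and-slab LASSO (mSSL) of \citet{Deshpande2019} places sparsity-inducing priors on both matrices and estimates them together.

\citet{ShenDeshpande2022} proved that the mSSL posterior contracts around the true $(B_0,\Omega_0)$ at a rate equivalent to
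\begin{equation}
\label{eq:rate}
\epsilon_n=\sqrt{s^\star\log(pq)/n},\qquad s^\star=\max\{q,s_0^B,s_0^\Omega\},
\end{equation}
where $s_0^B$ counts the true effects and $s_0^\Omega$ the true edges.
Their theorem has two restrictions.
The prior on $\Omega$ is confined to $\{\Omega\succ\tau I\}$ for a fixed $\tau>0$, whereas the mSSL was proposed on the whole positive definite cone.
We call $\tau$ the \textit{eigenvalue floor}.
In addition, $\epsilon_n$ must tend to zero, so the number of effects summed over all outcomes must be much smaller than $n$.
Separate regressions only need the number of effects \textit{per outcome} to be small.
Two of the three problem sizes in Shen and Deshpande's simulations have $s_0^B>n$, and one might expect both restrictions to be technical.

We show that they cannot both be removed.
To see why, let $\Omega_0=I$ and let every outcome have the same coefficient vector $b$, with $m$ entries equal to one and the rest zero.
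Now give the first outcome the wrong coefficient vector $(1-\sqrt q)b$, and give every other outcome the zero vector.
The residual of the first outcome is $\sqrt q\,Xb$ plus standard noise.
After division by $\sqrt q$, it is an almost noiseless copy of the signal missing from the other outcomes, and a star-shaped residual graph can pass it on to them.
This explanation loses about $(n/2)\log(mq)$ in log-likelihood under an orthogonal design, because one outcome is fitted badly.
But it replaces $mq$ effects by $m$ effects and $q-1$ edges.
When $q$ is proportional to $n$ and $m$ is a large constant, the gain in prior mass exceeds the loss in likelihood.

We prove four results about the posterior without a floor, under Shen and Deshpande's tuning and boundedness assumptions and with $q$ polynomial in $n$.
Theorem~\ref{thm:ceiling} bounds the number of selected effects in terms of the \textit{rank} of $B_0$, provided that at most $n$ covariates are active.
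Theorem~\ref{thm:collapse} shows that in the example above, with $q=\lfloor n/4\rfloor$, the posterior does use inflated outcomes as proxies.
Theorem~\ref{thm:rate} shows that the rate $\epsilon_n$ for $XB$ needs no floor while $\epsilon_n$ is bounded, and that the worst-case error is exponential in $\epsilon_n^2$ for $1\ll\epsilon_n^2\le\log n$.
Theorem~\ref{thm:threshold} locates the breakdown point exactly for well-conditioned designs, effects bounded away from zero, and $q+s_0^\Omega=O(n/\log n)$.

Section~\ref{sec:background} recalls the prior and reviews related work.
Section~\ref{sec:theory} contains the results and their proofs, and ends with a comparison to known results.
Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Background\label{sec:background}}

\subsection{The mSSL prior}

Under the prior $\Pi$, the matrices $B$ and $\Omega$ are independent.
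The entries of $B$ are independent with density
$$
\theta\,\frac{\lambda_1}{2}e^{-\lambda_1|\beta|}+(1-\theta)\,\frac{\lambda_0}{2}e^{-\lambda_0|\beta|},\qquad \lambda_1\ll\lambda_0,
$$
whose two components are called the slab and the spike.
Let $\tilde\Pi$ be the law of a symmetric matrix whose upper-triangular entries are independent, exponential with rate $\xi_1$ on the diagonal, and drawn from the analogous mixture with parameters $(\eta,\xi_1,\xi_0)$ off the diagonal.
We give $\Omega$ the law $\tilde\Pi$ conditioned on $\Omega\succ0$.

The weighted spike and slab densities cross at
$$
\delta_\beta=\frac{1}{\lambda_0-\lambda_1}\log\frac{(1-\theta)\lambda_0}{\theta\lambda_1}
\qquad\text{and}\qquad
\delta_\omega=\frac{1}{\xi_0-\xi_1}\log\frac{(1-\eta)\xi_0}{\eta\xi_1}.
$$
Following \citet{RockovaGeorge2018}, we say that an effect is \textit{selected} if $|\beta_{j,k}|>\delta_\beta$.
Distinct outcomes $k$ and $k'$ are \textit{neighbors} if $|\omega_{k,k'}|>\delta_\omega$.
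We write $\nu_\beta(B)$ for the number of selected effects and $\nu_\omega(\Omega)$ for the number of pairs of neighbors.

\subsection{Posterior asymptotics \& lower bounds}

Besides \citet{ShenDeshpande2022}, several authors have obtained joint contraction rates for a regression function and a residual covariance.
\citet{Ning2020} treated group-sparse coefficients, \citet{Shen2022cgSSL} treated sparse direct effects, and \citet{GhoshDeshpande2026} treated varying coefficients with a graphical horseshoe prior.
These results are upper bounds.
We know of no published lower bound showing that estimating the residual graph can destroy the mSSL posterior for $B$.

Some of our ingredients are familiar.
A set whose prior mass is much smaller than the marginal likelihood has little posterior mass \citep{GhosalVdV2007}, and \citet{Castillo2008} used this principle to bound contraction rates from below.
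With one outcome, omitted signal inflates the residual variance, and the treatment of that variance is known to affect variable selection \citep{Moran2019}.
A row-sparse matrix of low rank has far fewer free parameters than non-zero entries \citep{Bunea2012}.
Dependence induced by a few latent variables can be described by a sparse graph once those variables are included \citep{Chandrasekaran2012}.
Our construction shows that the model~\eqref{eq:model} can create such variables for itself, by misfitting observed outcomes.

\section{Asymptotic theory without an eigenvalue floor\label{sec:theory}}

We consider a sequence of problems indexed by $n$, with data generated from~\eqref{eq:model} at $(B_0,\Omega_0)$.
Throughout, the columns of $X$ have norm $\sqrt n$.
Put $Q=q(q-1)/2$ and $N=\max\{Q,n\}$.
For a fixed constant $M\ge1$, we assume:
\begin{description}
\item[A1] The eigenvalues of $\Omega_0$ lie in $[1/M,M]$.
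\item[A2] The entries of $B_0$ lie in $[-M,M]$.
\item[A3] $\log q\asymp\log n$.
\item[A4] $(1-\theta)/\theta\asymp(pq)^{2+a'}$, $\lambda_0\asymp\max\{n,pq\}^{2+b'}$, and $\lambda_1\asymp1/n$, for fixed $a'>0$ and $b'>1/2$.
\item[A5] $(1-\eta)/\eta\asymp Q^{2+a}$, $\xi_0\asymp N^{4+b}$, and $\xi_1\asymp1/N$, for fixed $a,b>0$.
\end{description}
Apart from A3, these are the assumptions of \citet{ShenDeshpande2022}.
We do not assume that $\epsilon_n\to0$.

Constants such as $C$ depend only on the constants in the stated assumptions, and $C$ may change from line to line.
Inequalities are asserted for all large $n$.
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts non-zero entries.
We abbreviate $\ell=\log n$, $\Delta=B-B_0$, and $\Sigma_0=\Omega_0^{-1}$.
From now on $E$ denotes $Y-XB_0$, whichever parameter generates $Y$.
The law and density of $Y$ are $\P_{B,\Omega}$ and $f$ at a generic parameter, and $\P_0$ and $f_0$ at the truth.
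A sequence of parameter sets $\cA$ is \textit{negligible} if $\E_0\Pi(\cA\mid Y)\to0$.

We use two standard tail bounds.
First, $\P(\chi^2_d\ge y)\le2^{d/2}e^{-y/4}$.
Second, with probability at least $1-2e^{-y^2/2}$, all singular values of a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$ lie within $\sqrt{d_2}+y$ of $\sqrt{d_1}$ \citep[Theorem II.13]{DavidsonSzarek2001}.

\subsection{A ceiling on the number of selected effects}

Our first result holds for any design and any residual graph.

\begin{theorem}[Rank ceiling]
\label{thm:ceiling}
Assume A1--A5, and suppose that $B_0$ has rank $r\ge1$ and $m\le n$ non-zero rows. Then
$$
\E_0\Pi\left(\nu_\beta(B)>C\left[rm+\{r(n+q)+s_0^\Omega\}\frac{\log n}{\log(pq)}\right]\;\middle|\;Y\right)\longrightarrow0.
$$
\end{theorem}

Suppose that $q\gtrsim n$ and $s_0^\Omega=O(q)$.
The posterior then selects $O(rq)$ effects, although $B_0$ may contain $mq$ strong ones.
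If also $\log p/\log n\to\infty$, a single covariate acting on all outcomes ($r=m=1$) is selected for only $o(q)$ of them, whatever its effect sizes in $[-M,M]$.

We prove the theorem through three lemmas.
The first is the standard device for discarding parameter sets.
Let $\cZ=\int(f/f_0)\,d\Pi$.

\begin{lemma}[Negligible sets]
\label{lemma:negligible}
Suppose that $\P_0(\cZ\ge e^{-h})\to1$ for a deterministic sequence $h$, and let $\cE$ be an event with $\P_0(\cE)\to1$.
Then $\cA$ is negligible whenever
$$
e^h\int_\cA\P_{B,\Omega}(\cE)\,d\Pi\to0.
$$
Moreover, for all $x>0$,
\begin{equation}
\label{eq:size}
\Pi(\nu_\beta(B)\ge x)\le(pq)^{-x},\qquad\tilde\Pi(\nu_\omega(\Omega)\ge x)\le Q^{-x}.
\end{equation}
\end{lemma}

\begin{proof}
On $\cE\cap\{\cZ\ge e^{-h}\}$, the posterior mass of $\cA$ is at most $e^h\mathbf 1_\cE\int_\cA(f/f_0)\,d\Pi$.
Taking expectations proves the first claim.
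Beyond $\delta_\beta$, the prior density is at most twice its slab component, so each effect is selected with prior probability at most $2\theta$.
A union bound gives $\Pi(\nu_\beta(B)\ge x)\le(2\theta pq)^{\lceil x\rceil}\le(pq)^{-x}$ by A4.
The argument for $\Omega$ is the same, using A5.
\end{proof}

The second lemma is the main construction.
It turns $r$ outcomes into proxies for the entire regression function.

\begin{lemma}[Proxy outcomes]
\label{lemma:proxy}
Assume A1. Let $B_0$ have rank $r\ge1$ and $m$ non-zero rows, and put $\Lambda=1+\|XB_0\|_\op/\sqrt n$.
There is a parameter $(B^*,\Omega^*)$ such that:
\begin{enumerate}
\item[(i)] $\|B^*\|_0\le rm$ and $\|B^*\|_F\le3\|B_0\|_F$;
\item[(ii)] $\Omega^*$ differs from $\Omega_0$ only in its first $r$ rows and columns, and has eigenvalues in $[1/(4M\Lambda^2),9M]$;
\item[(iii)] $\det(\Sigma_0\Omega^*)=\Lambda^{-2r}$ and $\|X(B^*-B_0)(\Omega^*)^{1/2}\|_F^2\le2Mnr$.
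\end{enumerate}
\end{lemma}

\begin{proof}
Let the columns of $V\in\R^{q\times r}$ be an orthonormal basis of the row space of $B_0$, so that $B_0=B_0VV^\top$.
Obtain $W$ from $V$ by replacing its first $r$ rows with $I_r$, and let $J$ consist of the first $r$ columns of $I_q$.
Then $J^\top W=I_r$ and $\|W\|_\op\le\sqrt2$.
Thus $P=WJ^\top$ is an oblique projection of rank $r$, with $PW=W$ and $\|P\|_\op\le\sqrt2$.
Define
$$
B^*=B_0V(V-W)^\top,\qquad T=I-(1-\Lambda^{-1})P,\qquad\Omega^*=T^\top\Omega_0T.
$$
Only the first $r$ rows of $V-W$ can be non-zero.
Hence $B^*$ is supported on the first $r$ columns and the $m$ non-zero rows of $B_0$.
Since $\|V-W\|_\op\le3$, part (i) follows.

The matrix $T$ fixes the coordinate vectors $e_k$ with $k>r$, so $\Omega^*$ and $\Omega_0$ agree outside the first $r$ rows and columns.
We have $\|T\|_\op\le3$, and $T^{-1}=I+(\Lambda-1)P$ has norm at most $2\Lambda$.
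This proves (ii).

Finally, $\det T=\Lambda^{-r}$.
Since $B^*-B_0=-B_0VW^\top$ and $TW=\Lambda^{-1}W$,
$$
\|X(B^*-B_0)(\Omega^*)^{1/2}\|_F^2\le M\|XB_0V(TW)^\top\|_F^2\le2M\Lambda^{-2}\|XB_0\|_F^2\le2Mnr.\qedhere
$$
\end{proof}

The third lemma bounds $\cZ$ from below in two ways.
Part (i) is the usual bound, obtained by integrating near the truth.
Part (ii) integrates near the proxy parameter.

\begin{lemma}[Marginal likelihood]
\label{lemma:evidence}
Under A1--A5, the following hold with $\P_0$-probability tending to one.
\begin{enumerate}
\item[(i)] $\cZ\ge\exp(-C_0n\epsilon_n^2)$ for a constant $C_0\ge1$.
\item[(ii)] If $B_0$ has rank $r\ge1$ and $m\le n$ non-zero rows, then $\cZ\ge e^{-h^*}$, where
\begin{equation}
\label{eq:hstar}
h^*=nr\log\Lambda+C\{nr+rm\log(pq)+(rq+s_0^\Omega)\ell\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\P_0$, the mean and variance of $\log(f_0/f)$ are
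\begin{align*}
\mathcal K&=\frac n2\{\tr(\Sigma_0\Omega)-q-\log\det(\Sigma_0\Omega)\}+\frac12\|X\Delta\Omega^{1/2}\|_F^2,\\
\mathcal V&=\frac n2\|\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}-I\|_F^2+\|X\Delta\Omega\Sigma_0^{1/2}\|_F^2.
\end{align*}
Apply Jensen's inequality to the prior conditioned on a set $\cU$, and then Chebyshev's inequality. For $y>0$, this gives
\begin{equation}
\label{eq:jensen}
\P_0\left(\log\cZ<\log\Pi(\cU)-\sup_\cU\mathcal K-y\right)\le y^{-2}\sup_\cU\mathcal V.
\end{equation}

Let $(B',\Omega')$ be a parameter for which $\Omega'$ has eigenvalues in $[2N^{-3},9M]$, and take
$$
\cU=\{\|B-B'\|_1\le1/n,\ \|\Omega-\Omega'\|_1\le N^{-3}\}.
$$
We claim that
\begin{equation}
\label{eq:priormass}
-\log\Pi(\cU)\le C\{\|B'\|_0\log(pq)+\|\Omega'\|_0\,\ell\}+\lambda_1\|B'\|_1.
\end{equation}
Every symmetric $\Omega$ satisfying the constraint is positive definite, so it suffices to bound its probability under the product law $\tilde\Pi$.
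With probability tending to one, all coordinates at which $B'$ or $\Omega'$ vanishes are drawn from the spike.
Their absolute values then have expected sums at most $pq/\lambda_0=o(1/n)$ and $2Q/\xi_0=o(N^{-3})$, respectively.
By Markov's inequality, they use at most half of each radius with probability tending to one.
Confine each remaining coordinate to within $1/(2npq)$ of its target for $B$, and to within $N^{-3}/(2q^2)$ for $\Omega$.
Using only the slab, these events have probabilities at least $(pq)^{-C}e^{-\lambda_1|\beta'_{j,k}|}$ and $n^{-C}$, by A3--A5.
Independence gives~\eqref{eq:priormass}.

For (i), center $\cU$ at $(B_0,\Omega_0)$.
Then $\mathcal K$ and $\mathcal V$ are $o(1)$ on $\cU$, and the right side of~\eqref{eq:priormass} is $O(n\epsilon_n^2)$.
Apply~\eqref{eq:jensen} with $y=1$.

For (ii), center $\cU$ at $(B^*,\Omega^*)$.
By A2 and the normalization of $X$, we have $\Lambda^2\lesssim m^2q\lesssim N^{5/2}$.
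Thus $N^{-3}=o(\lambda_{\min}(\Omega^*))$, and on $\cU$ we have
$$
\tfrac12\Omega^*\preceq\Omega\preceq2\Omega^*,\qquad|\log\det\Omega-\log\det\Omega^*|\le\frac{2\|\Omega-\Omega^*\|_1}{\lambda_{\min}(\Omega^*)}=o(1).
$$
Here we used that the entrywise $\ell_1$ norm dominates the nuclear norm.
The matrix $\Omega^*-\Omega_0$ has rank at most $2r$ and bounded operator norm, so $|\tr(\Sigma_0\Omega)-q|+\|\Omega-\Omega_0\|_F^2\le Cr$ on $\cU$.
Also $\|X(B-B^*)\|_F\le n^{-1/2}$.
Lemma~\ref{lemma:proxy}(iii) now gives
$$
\sup_\cU\mathcal K\le nr\log\Lambda+Cnr,\qquad\sup_\cU\mathcal V\le Cnr.
$$
In~\eqref{eq:priormass}, we have $\|B^*\|_0\le rm$ and $\|\Omega^*\|_0\le3rq+2s_0^\Omega$, while $\lambda_1\|B^*\|_1\le3M\lambda_1\sqrt{rm}\sqrt{mq}\le Cq$.
Apply~\eqref{eq:jensen} with $y=nr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Apply Lemma~\ref{lemma:negligible} with $h=h^*$ and with $\cE$ the whole sample space.
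By~\eqref{eq:size}, the set $\{\nu_\beta(B)\ge2h^*/\log(pq)\}$ is negligible.
Since $\log\Lambda\le C\ell$, this is the stated bound.
\end{proof}

\begin{remark}[Learned mixing weights]
\label{rem:hyper}
The phenomenon persists under the hyperpriors $\theta\sim\mathrm{Beta}(1,pq)$ and $\eta\sim\mathrm{Beta}(1,q)$ of \citet{Deshpande2019}, with the spike and slab scales of A4 and A5.
These give probability at least $(pq)^{-C}$ to weights satisfying A4 and A5, so Lemma~\ref{lemma:evidence}(ii) still holds.
The prior probabilities that $i+1$ and that $i$ entries of $B$ come from the slab have ratio $(pq-i)/(2pq-i-1)\le2/3$.
By Lemma~\ref{lemma:negligible}, the posterior assigns $O(h^*)$ entries to the slab.
This is the ceiling of Theorem~\ref{thm:ceiling} multiplied by $\log(pq)$.
\end{remark}

\subsection{Collapse with independent outcomes}

Theorem~\ref{thm:ceiling} shows that effects are discarded but does not say what replaces them.
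We answer this in a setting where the unrestricted maximum likelihood estimator exists, and where its error in $B$ is $O_P(\sqrt{\log n/n})$ uniformly over entries.

\begin{theorem}[Inflated neighbors]
\label{thm:collapse}
Let $p=\lfloor n/2\rfloor$, $q=\lfloor n/4\rfloor$, $X^\top X=nI$, and $\Omega_0=I$.
Fix $m\ge1$, and let $\beta_{0,j,k}=1$ for $j\le m$ and all $k$, with the other entries zero.
Under A4 and A5, there is a constant $C$, not depending on $m$, such that the following holds outside a negligible set.
For at least a fraction $1-C/m$ of the $mq$ true effects $(j,k)$,
\begin{enumerate}
\item[(i)] the effect is not selected, that is, $|\beta_{j,k}|\le\delta_\beta$; and
\item[(ii)] outcome $k$ has a neighbor $k'$ with $|\beta_{j,k'}|\ge\sqrt n/\log^2n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $r=1$ and $\Lambda=1+\sqrt{mq}$, so $h^*\le Cn\ell$ for large $n$, with $C$ independent of $m$.
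We apply Lemma~\ref{lemma:negligible} with this $h^*$ several times.

We first use prior mass alone.
The proof of~\eqref{eq:priormass} gives $\tilde\Pi(\Omega\succ0)\ge e^{-Cq\ell}$, and a union bound gives $\Pi(\|B\|_\infty>n^3)\le pq\,e^{-\lambda_1n^3}$.
Together with~\eqref{eq:size}, these show that outside a negligible set,
\begin{equation}
\label{eq:sparse}
\nu_\beta(B)\le Cq,\qquad\nu_\omega(\Omega)\le Cq,\qquad\|B\|_\infty\le n^3.
\end{equation}

Next, put $n'=n-p$, $S=Y^\top(I-XX^\top/n)Y/n'$, and $z_j=E^\top Xe_j/n$.
Write $\Delta_j\in\R^q$ for row $j$ of $\Delta$.
Under $\P_{B,\Omega}$, the matrix $n'S$ is Wishart with $n'$ degrees of freedom and scale $\Omega^{-1}$, and $z_j\sim\N(\Delta_j,\Omega^{-1}/n)$.
Let
$$
\cE=\left\{S\succeq I/16,\quad\|S-I\|_\infty\le C\sqrt{\ell/n},\quad\max_{j\le m}\|z_j\|_2\le1\right\}.
$$
We have $\P_0(\cE)\to1$.
The first condition follows from the singular value bound, since $q/n'\le1/2$ and $1-2^{-1/2}>1/4$.
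The second follows from Bernstein's inequality and a union bound, and the third from $q\le n/4$.

If $\Omega$ has an eigenvalue $\mu$, evaluating $S$ on its eigenvector gives
$$
\P_{B,\Omega}(\cE)\le\P(\chi^2_{n'}\ge\mu n'/16)\le2^{n'/2}e^{-\mu n'/64}.
$$
Hence $\|\Omega\|_\op\le C\ell$ outside a negligible set.
For such $\Omega$, we have $\|\Omega^{1/2}z_j\|_2\le C\sqrt\ell$ on $\cE$, whereas $n\|\Omega^{1/2}(z_j-\Delta_j)\|_2^2\sim\chi_q^2$ under $\P_{B,\Omega}$.
The chi-square bound shows that $\max_{j\le m}\|\Omega^{1/2}\Delta_j\|_2\le C\sqrt\ell$ outside a further negligible set, and therefore
\begin{equation}
\label{eq:nearnull}
\max_{j\le m}\|\Omega\Delta_j\|_2\le C\ell.
\end{equation}

We also need to bound $F=\|\Omega-I\|_F$.
The likelihood ratio of $S$ under $\P_{B,\Omega}$ relative to $\P_0$ is $e^{-n'G/2}$, where
$$
G=\sum_{i=1}^q(\mu_i-1-\log\mu_i)+\tr\{(\Omega-I)(S-I)\}
$$
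and the $\mu_i$ are the eigenvalues of $\Omega$.
We have $\mu-1-\log\mu\ge(\mu-1)^2/(2\max\{1,\mu\})$.
By~\eqref{eq:sparse} and $Q\delta_\omega=o(1)$, we also have $\|\Omega-I\|_1\le C\sqrt q\,F+1$.
Thus, for the parameters that remain, $G\ge F^2/(C\ell)-C\sqrt\ell\,(F+1)$ on $\cE$.
If $F$ exceeds a large multiple of $\ell^{3/2}$, then $G\ge\ell^2$ on $\cE$, and so $\P_{B,\Omega}(\cE)\le e^{-n\ell^2/4}$.
Outside a negligible set, we conclude that
\begin{equation}
\label{eq:frobenius}
\|\Omega-I\|_F^2\le C\ell^3.
\end{equation}

Now fix a parameter satisfying~\eqref{eq:sparse}--\eqref{eq:frobenius}.
By Markov's inequality, all but $o(q)$ outcomes $k$ have at most $\ell^{1/4}$ neighbors and satisfy
$$
\|(\Omega-I)e_k\|_2^2\le\ell^{13/4}/n,\qquad\max_{j\le m}|(\Omega\Delta_j)_k|\le1/\ell.
$$
All but $Cq$ true effects $(j,k)$ belong to such an outcome and are not selected.
For each of them, $\omega_{k,k}\Delta_{j,k}=-1+o(1)$, and hence
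$$
\sum_{k'\ne k}\omega_{k,k'}\Delta_{j,k'}=1+o(1).
$$
Outcomes that are not neighbors of $k$ contribute at most $q\delta_\omega(n^3+1)=o(1)$ to this sum.
By the Cauchy--Schwarz inequality, the sum of $|\omega_{k,k'}|$ over the neighbors is at most $\ell^{7/4}/\sqrt n$.
Some neighbor therefore has $|\Delta_{j,k'}|\ge\sqrt n/(2\ell^{7/4})$, which implies (ii).
\end{proof}

\begin{remark}[The role of the residual covariance]
\label{rem:separate}
In the same example, the posterior with $\Omega$ fixed at $I$ selects exactly the true effects with probability tending to one.
Indeed, it factorizes over the entries of $B$.
Work on the event $\|X^\top E\|_\infty\le3\sqrt{n\ell}$, whose probability tends to one.
The one-dimensional analog of $\cZ$ is then at least $1/2$ for each zero entry, so the expected number of false selections is at most $4\theta pq\to0$.
For each unit entry it is at least $n^{-C}$, while the likelihood ratio on $[-\delta_\beta,\delta_\beta]$ is at most $e^{-n/4}$.
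So the expected number of omissions also tends to zero.
\end{remark}

\subsection{The worst-case contraction rate}

We next determine how the rate~\eqref{eq:rate} deteriorates as $\epsilon_n$ grows.
Write $R(B)=\|X(B-B_0)\|_F^2/n$ for the squared prediction error.

\begin{theorem}[Exponential deterioration]
\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(i)] Under A1--A5, the set $\{R(B)>C\epsilon_n^2e^{C\epsilon_n^2}\}$ is negligible.
\item[(ii)] Let $m\to\infty$ be integers with $m\le\log n$.
Let $p=\lfloor n/2\rfloor$, $q=\lfloor n/\log n\rfloor$, $X^\top X=nI$, and $\Omega_0=I$, and assume A4 and A5.
There is a matrix $B_0$ with entries in $[0,1]$ and $m$ effects per outcome, so that $\epsilon_n^2=(2+o(1))m$, for which $\{R(B)<\frac12e^{\epsilon_n^2/4}\}$ is negligible.
\end{enumerate}
\end{theorem}

The upper bound requires a test that works for every $\Omega\succ0$.
A large error in $XB$ can be hidden only by a large residual variance, and that variance can itself be detected.
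The next lemma quantifies this tradeoff.
Its exponent $n/2$ matches the cost of the proxy construction, which will give the exact constant in Theorem~\ref{thm:threshold}.

Define the sieve $\cS=\{\nu_\beta(B)\le2C_0s^\star\}$.
Its complement is negligible by Lemmas~\ref{lemma:negligible} and~\ref{lemma:evidence}(i).

\begin{lemma}[Test condition]
\label{lemma:test}
Assume A1--A5, and let $\gamma=5eM(1+q/n)$.
There are a constant $C_1$ and an event $\cE$ with $\P_0(\cE)\to1$ such that the following holds for every $\Omega\succ0$ and every $B\in\cS$ with $R=R(B)\ge C_1\epsilon_n^2$.
If $u>0$ and $R\ge4\gamma ue^u$, then $\P_{B,\Omega}(\cE)\le e^{-nu/2}$.
In particular, if $R\ge e$, then
\begin{equation}
\label{eq:test}
\P_{B,\Omega}(\cE)\le\left(\frac{4\gamma\log R}{R}\right)^{n/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $x=2C_0s^\star$.
Let $\cE$ be the event that $\|E\|_\op^2\le5M(n+q)$ and
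\begin{equation}
\label{eq:noise}
|\langle E,XD\rangle|\le4\sqrt{Mx\log(pq)}\,\|XD\|_F\quad\text{for all $D$ with $\|D\|_0\le2x$},
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the trace inner product.
The first condition has $\P_0$-probability tending to one by the singular value bound.
For the second, the matrices $XD$ lie in a union of at most $(pq)^{2x}$ subspaces of dimension at most $2x$.
The squared norm of the projection of $E$ on each is stochastically at most $M\chi^2_{\lfloor2x\rfloor}$.
Thus~\eqref{eq:noise} fails with probability at most $(pq)^{2x}2^x(pq)^{-4x}\to0$.

For $B\in\cS$, write $\Delta=D+D'$ with $\|D\|_0\le2x$ and $\|D'\|_\infty\le\delta_\beta$.
The nuclear norm of $XD'$ is at most $\sqrt n\,pq\,\delta_\beta$, which is $o((n+q)^{-1/2})$ by A3 and A4.
On $\cE$, it follows that
$$
\langle E,X\Delta\rangle\le4\sqrt{Mx\log(pq)}\,(\sqrt{nR}+1)+1\le nR/2,
$$
provided that $C_1$ is large enough.

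Let $\sigma^2=\|\Omega^{-1}\|_\op$.
Under $\P_{B,\Omega}$, the variable $\langle E,X\Delta\rangle$ is Gaussian with mean $nR$ and variance at most $\sigma^2nR$.
Hence
\begin{equation}
\label{eq:smallvar}
\P_{B,\Omega}(\cE)\le e^{-nR/(8\sigma^2)}.
\end{equation}
Now let $v$ be a unit eigenvector of $\Omega^{-1}$ with eigenvalue $\sigma^2$.
Then $Ev\sim\N(X\Delta v,\sigma^2I_n)$ has density at most $(2\pi\sigma^2)^{-n/2}$.
On $\cE$, it lies in a fixed ball of squared radius $5M(n+q)$, whose volume is at most $(2\pi\gamma)^{n/2}$.
Therefore
\begin{equation}
\label{eq:largevar}
\P_{B,\Omega}(\cE)\le(\gamma/\sigma^2)^{n/2}.
\end{equation}
The first claim follows from~\eqref{eq:smallvar} if $\sigma^2\le\gamma e^u$, and from~\eqref{eq:largevar} otherwise.
For~\eqref{eq:test}, take $u=\log\{R/(4\gamma\log R)\}$ if this is positive.
If it is not, the bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
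For (i), apply Lemma~\ref{lemma:test} with $u=4C_0\epsilon_n^2$ and Lemma~\ref{lemma:negligible} with $h=C_0n\epsilon_n^2$.
They show that $\{R(B)\ge\max(C_1\epsilon_n^2,4\gamma ue^u)\}$ is negligible.
Since $q/n\le\epsilon_n^2$, we have $\gamma\le5eMe^{\epsilon_n^2}$, and (i) follows.

For (ii), let the first $m$ rows of $B_0$ have all entries equal to $t$, and let the other rows vanish.
Then $s^\star=mq$.
Choose $t>0$ so that $mqt^2=e^{\epsilon_n^2/4}$.
The right side is at most $n^{1/2+o(1)}$, so $n^{-1/2}\le t\le1$.
We have $\Lambda\le2e^{\epsilon_n^2/8}$, and~\eqref{eq:hstar} gives $h^*\le n\epsilon_n^2/8+Cn$.
By~\eqref{eq:size}, the set $\{\nu_\beta(B)\ge mq/4\}$ has prior mass at most $e^{-n\epsilon_n^2/4}$.
It is negligible because $\epsilon_n\to\infty$.
Outside this set,
$$
R(B)=\|B-B_0\|_F^2\ge\tfrac34mq(t-\delta_\beta)^2\ge\tfrac12e^{\epsilon_n^2/4}.\qedhere
$$
\end{proof}

\subsection{A sharp threshold for strong effects}

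The effects in Theorem~\ref{thm:rate}(ii) tend to zero.
If the effects are bounded away from zero, the rate $\epsilon_n$ survives for longer and then fails abruptly.
Define
$$
\kappa=\log\frac{\sqrt n}{\theta\lambda_1}=(2+a')\log(pq)+\frac32\log n+O(1),\qquad\scrit=\frac{n\log n}{2\kappa}.
$$
Here $\kappa$ is the cost, in log prior mass, of specifying one effect to accuracy $n^{-1/2}$.
The quantity $\scrit$ is the number of effects that cost as much as one proxy outcome.

\begin{theorem}[Critical number of effects]
\label{thm:threshold}
Assume A1--A5.
Suppose also that the eigenvalues of $X^\top X/n$ and the absolute values of the non-zero entries of $B_0$ lie in $[1/M,M]$, and that $(q+s_0^\Omega)\log n\le Mn$.
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $s_0^B\le(1-\delta)\scrit$, then $\{\|B-B_0\|_F^2>C\epsilon_n^2\}$ is negligible.
In particular, outside a negligible set, all but $O(\log n)$ true effects are selected.
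\item[(ii)] If $s_0^B\ge(1+\delta)\scrit$ and $B_0$ has rank one and $o(n)$ non-zero rows, then $\{\nu_\beta(B)\ge\alpha s_0^B\}$ is negligible for every fixed $\alpha>0$.
\end{enumerate}
\end{theorem}

For example, when $pq=n^{2-o(1)}$ we have $\scrit=(1+o(1))\,n/(11+4a')$.
If $q\asymp n/\log n$, this threshold can be crossed with only $O(\log n)$ effects per outcome.

Under the theorem's assumptions $p\le n$ and $q=o(n)$.
Consequently $\frac32\ell\le\kappa\le C\ell$, the threshold satisfies $\scrit\asymp n$ and $\scrit\le n/3$, and $\gamma$ is bounded.
We need prior mass estimates near $B_0$ that have the correct leading constant.

\begin{lemma}[Prior mass near the truth]
\label{lemma:local}
Under the assumptions of Theorem~\ref{thm:threshold}:
\begin{enumerate}
\item[(i)] If $s_0^B\le n$, then $\cZ\ge\exp(-s_0^B\kappa-Cn)$ with $\P_0$-probability tending to one.
\item[(ii)] Let $s'=\min\{s_0^B,\lfloor n/2\rfloor\}$. Uniformly for $1\le y\le2Mn/\ell^2$,
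$$
\Pi(\|\Delta\|_F^2\le y)\le e^{2n-s'\kappa}y^{n/4}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $\cU$ require $|\Delta_{j,k}|\le n^{-1/2}$ on the support of $B_0$, a sum of $|\beta_{j,k}|$ at most $1/n$ off that support, and $\|\Omega-\Omega_0\|_1\le N^{-3}$.
Each constraint on the support has prior probability at least $\theta\lambda_1n^{-1/2}e^{-\lambda_1(M+1)}\ge e^{-\kappa}/2$.
As in~\eqref{eq:priormass}, the others together have probability at least $\exp\{-C(q+s_0^\Omega)\ell\}\ge e^{-Cn}$.
On $\cU$ we have $\|X\Delta\|_F^2\le Cn$, so $\mathcal K$ and $\mathcal V$ are $O(n)$.
Apply~\eqref{eq:jensen} with $y=n$.

For (ii), consider a coordinate in the support of $B_0$.
Where $|\beta_{j,k}|>1/(2M)$, its prior density is at most $\theta\lambda_1$.
Elsewhere, $|\Delta_{j,k}|\ge1/(2M)$.
Thus
$$
\int e^{-n\Delta_{j,k}^2/y}\,d\Pi\le\theta\lambda_1\sqrt{\pi y/n}+e^{-n/(4M^2y)}\le2e^{-\kappa}\sqrt y,
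$$
because $n/y\gtrsim\ell^2$ and $\kappa=O(\ell)$.
The indicator of $\{\|\Delta\|_F^2\le y\}$ is at most $e^ne^{-n\|\Delta\|_F^2/y}$.
Keeping only $s'$ coordinates of the support and using independence, we obtain the bound $e^n(2e^{-\kappa}\sqrt y)^{s'}$.
This proves (ii), since $s'\le n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
It suffices to argue along subsequences.
If $\epsilon_n\le1$, part (i) follows from Theorem~\ref{thm:rate}(i) and $\|\Delta\|_F^2\le MR(B)$.
If $s_0^B/n\to\infty$, part (ii) follows from Theorem~\ref{thm:ceiling}, whose bound is $O(n)$ here.
We may therefore assume that $s_0^B=O(n)$ and $1\le\epsilon_n^2=O(\ell)$.

Let $y_0=C_2\epsilon_n^2$ for a large constant $C_2\ge C_1$, and split $\cS$ into
$$
\cA_1=\cS\cap\{R(B)<y_0\},\qquad\cA_2=\cS\cap\{y_0\le R(B)<n/\ell^2\},\qquad\cA_3=\cS\cap\{R(B)\ge n/\ell^2\}.
$$
Let $\cE$ be the event from Lemma~\ref{lemma:test}.
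Lemma~\ref{lemma:local}(ii) gives
\begin{equation}
\label{eq:inner}
\Pi(\cA_1)\le\exp\{-s'\kappa+O(n\log\ell)\}.
\end{equation}
Cover $\cA_2$ by the shells $\cS\cap\{y\le R(B)<2y\}$, with $y=2^iy_0\le n/\ell^2$ and $i\ge0$.
By Lemma~\ref{lemma:local}(ii) and~\eqref{eq:test}, the integral of $\P_{B,\Omega}(\cE)$ over one shell is at most
$$
e^{2n-s'\kappa}(2My)^{n/4}\left(\frac{4\gamma\log y}{y}\right)^{n/2}\le e^{-s'\kappa}y^{-n/8},
$$
when $C_2$ is large enough.
Summing over the shells yields
\begin{equation}
\label{eq:middle}
\int_{\cA_2}\P_{B,\Omega}(\cE)\,d\Pi\le2e^{-s'\kappa}C_2^{-n/8}.
\end{equation}
Finally,~\eqref{eq:test} gives
\begin{equation}
\label{eq:outer}
\sup_{\cA_3}\P_{B,\Omega}(\cE)\le\exp\{-n\ell/2+O(n\log\ell)\}.
\end{equation}

In case (i), $s'=s_0^B$.
By Lemma~\ref{lemma:local}(i), we can apply Lemma~\ref{lemma:negligible} with
$$
h=s_0^B\kappa+Cn\le(1-\delta)n\ell/2+Cn.
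$$
The set $\cA_2$ is negligible by~\eqref{eq:middle} once $C_2$ is large, and $\cA_3$ is negligible by~\eqref{eq:outer}.
On $\cA_1$ we have $\|\Delta\|_F^2\le MC_2\epsilon_n^2=O(\ell)$.
Each omitted effect contributes at least $1/(4M^2)$ to this norm, which proves (i).

In case (ii), $\Lambda=O(\sqrt n)$, $r=1$, and $m=o(n)$.
Hence~\eqref{eq:hstar} gives $h^*\le(1+o(1))n\ell/2$.
On the other hand, $s'\kappa\ge(1+\min\{\delta,1/3\})n\ell/2$, because $s_0^B\ge(1+\delta)\scrit$ and $\kappa\ge3\ell/2$.
By~\eqref{eq:inner} and~\eqref{eq:middle}, both $\cA_1$ and $\cA_2$ are negligible.
By~\eqref{eq:size} and~\eqref{eq:outer},
$$
e^{h^*}\int_{\cA_3\cap\{\nu_\beta(B)\ge\alpha s_0^B\}}\P_{B,\Omega}(\cE)\,d\Pi\le\exp\{-\alpha s_0^B\log(pq)+o(n\ell)\}.
$$
This tends to zero because $s_0^B\log(pq)\gtrsim n\ell$.
\end{proof}

\subsection{Comparison with known results}

\textbf{The mSSL with a floor.}
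Our examples do not contradict \citet{ShenDeshpande2022}, since they have $\epsilon_n\to\infty$ and use no floor.
Theorem~\ref{thm:rate}(i) recovers their rate for $XB$ without a floor, for $q$ polynomial in $n$, and relaxes $\epsilon_n\to0$ to $\epsilon_n=O(1)$.
By Theorem~\ref{thm:rate}(ii), that rate can fail when $\epsilon_n$ diverges arbitrarily slowly.
For strong effects and the designs of Theorem~\ref{thm:threshold}, the admissible number of effects rises from their $o(n/\log n)$ to $(1-\delta)\scrit\asymp n$, and the constant cannot be improved.

\textbf{Separate regressions.}
Shen and Deshpande observed that, under their conditions, the mSSL and separate spike-and-slab LASSO regressions have the same rate when $\Omega_0$ is diagonal and $s_0^B\ge q$.
Theorem~\ref{thm:collapse} and Remark~\ref{rem:separate} show how far the two can differ outside those conditions.
On the same data and with the same prior on $B$, separate regressions with known variance recover the support exactly, while the joint posterior omits all but a fraction $C/m$ of it.

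\textbf{All-or-nothing transitions.}
\citet{Reeves2019} proved an abrupt transition from almost perfect recovery to almost no recovery in sparse single-outcome regression.
Their transition is information-theoretic and applies to every estimator.
The transition in Theorem~\ref{thm:threshold} is caused by the prior: thresholded least squares recovers the support on both sides of $\scrit$.

\section{Discussion\label{sec:discussion}}

A prior that charges separately for each entry of $B$ overprices a coefficient matrix of low rank.
When $\Omega$ may be nearly singular, the residual graph offers a cheaper description, and the posterior can prefer it even though the model is correctly specified.
The eigenvalue floor of \citet{ShenDeshpande2022} is therefore a substantive modeling choice.
A very small floor does not help.
Every precision matrix used in Lemma~\ref{lemma:evidence}(ii) has eigenvalues at least $1/(8M\Lambda^2)$, so our negative results hold for any floor below this level.
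In Theorem~\ref{thm:collapse}, that level is of order $1/n$.

Our results concern the full posterior, with the spike and slab scales that Shen and Deshpande used for their theory.
We have not analyzed the default scales of \citet{Deshpande2019} or the local modes returned by their algorithm, which may never visit a proxy configuration.
Theorem~\ref{thm:ceiling} is also uninformative for most sparse coefficient matrices with randomly placed entries, because these have high rank.
Simulations based on such matrices would not be expected to reveal the problem.

It would be interesting to find the analog of $\scrit$ when $q\gtrsim n$, where the cost of the proxy edges enters at leading order.
Another question is whether a prior on $B$ that adapts to rank as well as sparsity would remove the need for a floor.

\end{document}
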